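\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}_0(\Omega)}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\io}{\int_\Omega}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ds}{\mathsf{d}}
\newcommand{\eps}{\epsilon}
\numberwithin{equation}{section}

\begin{document}
\title{Capacitary measures in fractional order Sobolev spaces:\\
Quantitative compactness and metric entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
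\maketitle

\noindent{\bfseries Abstract.}
On a bounded Lipschitz domain in $\R^d$, the capacitary measures of order
$s\in(0,1]$ are known to form a compact set for $\gamma$-convergence. We determine
the size of this set. If measures are compared by the $L^p$-distance of their
torsion functions, $1\le p<\infty$, its $\eps$-entropy has exact order
$\eps^{-d/(2s)}$, $(\eps^{-1}|\log\eps|)^{d/(2s)}$ or
$\eps^{-p(d-2s)/(2s)}|\log\eps|$, according as $p(d-2s)$ is smaller than, equal to
or larger than $d$. For $2\le p<\infty$ the same orders hold for the solution
operators in the operator norm of $L^p$: exactly in the third case, and up to a
power of $|\log\eps|$ in the other two. For $d<4s$ we also find the exact order in
the Hilbert--Schmidt norm.

\bigskip
\noindent{\bfseries Keywords.} Fractional Sobolev spaces, capacitary measures,
$\gamma$-convergence, metric entropy

\bigskip
\noindent{\bfseries MSC (2020) classification.} 49J45, 41A46, 31C25, 35R11

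\section*{Introduction}
Our goal is to find out how many capacitary measures are needed to approximate all
of them to a given accuracy. Let $\Omega\subset\R^d$ be a bounded Lipschitz domain
and let $W$ be one of the Sobolev spaces of order $s\in(0,1]$ in
Definition~\ref{def:W}. To a capacitary measure $\mu\in\M$ and $f\in W^*$ one
assigns the solution $w=R_\mu f\in W\cap L^2_\mu(\Omega)$ of
\[
(w,v)_W+\io wv\dd\mu=\langle f,v\rangle_W\qquad\forall v\in W\cap L^2_\mu(\Omega).
\]
The function $z_\mu=R_\mu1$ is the torsion function of $\mu$. One says that $\mu_k$
$\gamma$-converges to $\mu$ if $R_{\mu_k}f\rightharpoonup R_\mu f$ in $W$ for all $f$.

Compactness of $\M$ for $s=1$ goes back to Dal Maso and Mosco \cite{DM}; a proof
based on torsion functions is due to Dal Maso and Garroni \cite{DG}. Lentz
\cite[Theorem~3.13]{L} proved compactness for $s\in(0,1)$. These theorems are
qualitative. We strengthen them by estimating the entropy $H(\eps)$, the logarithm
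of the least number of sets of diameter at most $\eps$ that cover $\M$. We use the
distances
\[
\ds_p(\mu,\nu)=\|z_\mu-z_\nu\|_p,\quad
D_p(\mu,\nu)=\|R_\mu-R_\nu\|_{p\to p},\quad
D_\HS(\mu,\nu)=\|R_\mu-R_\nu\|_\HS .
\]
Here $\ds_1$ is the $\gamma$-distance of shape optimization \cite{BBV}, $D_p$
controls all right-hand sides in $L^p(\Omega)$ at once, and $D_\HS$ is the
$L^2$-distance of the Green functions. With $L(\eps)=\log(e+1/\eps)$, put
\[
h_p(\eps)=\begin{cases}
\eps^{-\frac d{2s}}&\text{if }p(d-2s)<d,\\[2pt]
\eps^{-\frac d{2s}}L(\eps)^{\frac d{2s}}&\text{if }p(d-2s)=d,\\[2pt]
\eps^{-\frac{p(d-2s)}{2s}}L(\eps)&\text{if }p(d-2s)>d.
\end{cases}
\]
The main result is Theorem~\ref{tm:main}. It states that $H(\eps)\asymp h_p(\eps)$
as $\eps\to0$ for $\ds_p$, $1\le p<\infty$. The same holds for $D_p$,
$2\le p<\infty$, if $p(d-2s)>d$. In that range, approximating the whole solution
operator costs no more, up to a constant, than approximating one solution. If
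$p(d-2s)\le d$, our two bounds for $D_p$ differ by a power of $L(\eps)$, and we do
not close this gap. For $d<4s$ and $D_\HS$ the exact order is $\eps^{-2d/(4s-d)}$.

We know of no earlier determination of the entropy of $\M$, even for $s=1$. The
closest results concern classes of functions. The upper bound $\eps^{-d/(2s)}$ for
$\ds_p$ with $p(d-2s)<d$ is of the type known for compact Sobolev and Besov
embeddings \cite{BS,ET}. An $L^1$-covering estimate for functions whose Laplacian is
a finite measure appears in \cite[Lemma~3.2]{H}. For $p(d-2s)\ge d$, potentials of
measures of bounded mass are no longer bounded in $L^p$, and the boundedness of
torsion functions has to be used. The way we distribute accuracy over dyadic scales
comes from Birman and Solomyak \cite{BS}. The lower bounds in this range use small
balls of the critical radius from the homogenization of perforated domains
\cite{CM,F}.

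Section~\ref{sec:spaces} provides two estimates for the spaces $W$, and
Section~\ref{sec:cap} relates the distances to $\gamma$-convergence. The entropy
estimates are proved in Section~\ref{sec:compact}. Section~\ref{sec:appl} draws a
consequence for minimization problems.

\subsection*{Notation}
We write $\alpha=2s$, $\kappa=d/\alpha\ge\frac12$ and
\[
\omega(x)=(1+|x|)^{-d-\alpha},\quad \omega_t(x)=t^{-\kappa}\omega(t^{-1/\alpha}x),
\quad t_j=2^{-j\alpha},\quad N_j=2^{jd}=t_j^{-\kappa}.
\]
The conjugate exponent of $p$ is $p'$, and $x_Q$ is the centre of a cube $Q$.
Functions are extended by zero, and integral operators are identified with their
kernels. Inequalities between operators mean inequalities between the images of
non-negative functions. The entropy of a set $Y$ for a distance $\rho$ is
$H(\eps,Y,\rho)$. Unless stated otherwise, the constants $c,C>0$ depend only on
$\Omega$, $W$ and $p$.

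\section{Fractional Sobolev spaces and their semigroups}\label{sec:spaces}
We treat the three inner products of \cite{L} together and include $s=1$.

\begin{definition}\label{def:W}
The space $W$ is one of the following.
\begin{enumerate}[label=(\alph*)]
\item $\tilde H^s(\Omega)$, $s\in(0,1]$: the closure of $C_c^\infty(\Omega)$ for
$\|w\|_W^2=\|w\|_2^2+\|(-\Delta)^{s/2}w\|_{L^2(\R^d)}^2$.
\item $\mathbb H^s(\Omega)$, $s\in(0,1]$: the domain of $(-\Delta_\Omega)^{s/2}$ with
$\|w\|_W=\|(-\Delta_\Omega)^{s/2}w\|_2$, where $\Delta_\Omega$ is the Dirichlet Laplacian.
\item $H_0^s(\Omega)$, $s\in(0,1)$: the closure of $C_c^\infty(\Omega)$ for
\[
\|w\|_W^2=\|w\|_2^2+\frac{c_{d,s}}2\io\io\frac{|w(x)-w(y)|^2}{|x-y|^{d+2s}}\dd y\dd x,
\]
where $c_{d,s}$ is the normalizing constant of $(-\Delta)^s$.
\end{enumerate}
\end{definition}

In each case $(\cdot,\cdot)_W$ is a coercive regular Dirichlet form, and $W$ embeds
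compactly into $L^2(\Omega)$. Let $A$ be the associated self-adjoint operator.

\begin{lemma}\label{lm:heat}
There are a closed set $X\supset\Omega$ and a conservative Hunt process on $X$,
symmetric for the Lebesgue measure, whose semigroup satisfies $0\le e^{-tA}\le P_t$ and
\begin{equation}\label{eq:heat}
P_t(x,y)\le C_0(1+t)^\kappa\omega_t(x-y)\qquad\forall t>0,\ x,y\in X .
\end{equation}
Moreover, $z_0=A^{-1}1$ is bounded. If $d>\alpha$, then
$A^{-1}(x,y)\le C|x-y|^{\alpha-d}$.
\end{lemma}
\begin{proof}
In cases (a) and (b) take $X=\R^d$ and $P_t=e^{-t(-\Delta)^s}$, for which
$P_t(x,y)\le C\omega_t(x-y)$ is classical. In case (a), $e^{-tA}$ is $e^{-t}$ times
the semigroup killed on leaving $\Omega$ \cite[Section~4.4]{FOT}. In case (b), the
domination follows from $e^{t\Delta_\Omega}\le e^{t\Delta}$ by subordination.

In case (c) take $X=\bar\Omega$ and the form given by the double integral on all of
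$H^s(\Omega)$. By \cite[Theorem~1.1]{CK} it generates a Feller process with
$P_t(x,y)\le C\omega_t(x-y)$ for $t\le1$. The process is conservative because
constants have zero energy. For $t\ge1$ we have $P_t(x,y)\le\sup P_1$, which gives
\eqref{eq:heat} as $X$ is bounded. The domination follows as in case (a).

Finally, $e^{-A/2}$ maps $L^1$ to $L^2$ and $L^2$ to $L^\infty$. By coercivity, the
kernel of $e^{-tA}$ is thus at most $Ce^{-ct}$ for $t\ge1$. The last two claims
follow by integrating in $t$.
\end{proof}

Fix $\psi\in C_c^\infty(B(0,1))$ with $0\le\psi\le1$ and $\psi=1$ on $B(0,\frac12)$,
and put $\psi_{y,r}=\psi((\cdot-y)/r)$. Fix also $r_0>0$ and a closed cube $Q_*$ of
diameter less than $r_0$ such that $B(y,2r_0)\subset\Omega$ for all $y\in Q_*$.

\begin{lemma}\label{lm:bump}
For $y\in Q_*$ and $0<r\le r_0$, the function $\psi_{y,r}$ lies in the domain of $A$ and
\[|A\psi_{y,r}(x)|\le Cr^{-\alpha}\omega((x-y)/r).\]
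In particular, $z_0\ge c_0$ on $Q_*$ for some $c_0>0$.
\end{lemma}
\begin{proof}
Write $u=\psi_{y,r}$. The estimate holds for $(-\Delta)^su$ by scaling. In cases (a)
and (c), $Au-(-\Delta)^su$ equals $u$ and
$(1-c_{d,s}\int_{\R^d\setminus\Omega}|\cdot-\xi|^{-d-\alpha}\dd\xi)u$ on $\Omega$,
respectively. Both are bounded in modulus by $Cu$. In case (b) only $s<1$ needs an
argument, and then
\[Au=\frac{s}{\Gamma(1-s)}\int_0^\infty(u-e^{t\Delta_\Omega}u)\,t^{-1-s}\dd t .\]
Since $\|u-e^{t\Delta_\Omega}u\|_\infty\le C\min(1,t/r^2)$, we get
$|Au|\le Cr^{-\alpha}$. Outside $B(y,r)$, the inequality
$0\le e^{t\Delta_\Omega}u\le e^{t\Delta}u$ gives $|Au|\le|(-\Delta)^su|$. For the last
claim take $y=x_{Q_*}$ and $r=r_0$, and use $u=A^{-1}Au\le Cz_0$.
\end{proof}

\section{Distances between capacitary measures}\label{sec:cap}
Capacity and quasi open sets refer to the form $(\cdot,\cdot)_W$, and elements of $W$
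are taken quasi continuous; see \cite{FOT} and \cite[Section~2]{L}.

\begin{definition}
A Borel measure $\mu$ on $\Omega$ with values in $[0,\infty]$ belongs to $\M$ if it
charges no set of capacity zero and if, for each Borel set $B$, $\mu(B)$ is the
infimum of $\mu$ over the quasi open sets containing $B$.
\end{definition}

For instance, $V\dd x\in\M$ if $0\le V\in L^\infty(\Omega)$. The form
$(w,v)_W+\io wv\dd\mu$ is closed on $W\cap L^2_\mu(\Omega)$. It defines a self-adjoint
operator $A_\mu$ on the closure of this space in $L^2(\Omega)$. We extend all
functions of $A_\mu$ by zero on the orthogonal complement. With
$T^\mu_t=e^{-tA_\mu}$ we then have $R_\mu=A_\mu^{-1}=\int_0^\infty T_t^\mu\dd t$.

\begin{lemma}\label{lm:dom}
For all $\mu\in\M$ and $t>0$ we have $0\le T_t^\mu\le e^{-tA}$, $0\le z_\mu\le z_0$ and
\[\|z_\mu-e^{-tA}z_\mu\|_1\le2|\Omega|t .\]
\end{lemma}
\begin{proof}
We start with the usual comparison argument, cf.\ \cite[Lemma~3.2]{L}. Let
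$\lambda>0$, $f\ge0$, $u=(\lambda+A_\mu)^{-1}f$ and $v=(\lambda+A)^{-1}f$. Test the
equations with $(-u)_+$ and then with $(u-v)_+$, and use $\|w_+\|_W^2\le(w,w_+)_W$.
This gives $0\le u\le v$. As $T_t^\mu=\lim_n(1+\frac tnA_\mu)^{-n}$, the first two
claims follow. Now $g=z_\mu-e^{-tA}z_\mu$ satisfies
\[
g\le z_\mu-T_t^\mu z_\mu=\int_0^tT_r^\mu1\dd r\le t,\qquad
\io g\dd x=\io z_\mu(1-e^{-tA}1)\dd x\ge0 .
\]
Hence $\|g\|_1\le2\|g_+\|_1\le2|\Omega|t$.
\end{proof}

Together with \eqref{eq:heat}, the lemma yields
\begin{equation}\label{eq:THS}
\|T_t^\mu\|_\HS\le C(1+t^{-\kappa/2}).
\end{equation}
By this and coercivity, $R_\mu$ is a Hilbert--Schmidt operator if $\kappa<2$, that is,
if $d<4s$. The next statement explains the choice of distances. It is not used in the
proof of the main theorem.

\begin{proposition}\label{prop:metr}
Assume, as in \cite{L}, that $s\ne\frac12$ in cases (a) and (b). Then
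$\gamma$-convergence is equivalent to convergence for each of $\ds_p$
$(1\le p<\infty)$, $D_p$ $(2\le p<\infty)$ and, if $d<4s$, $D_\HS$.
\end{proposition}
\begin{proof}
Let $\mu_k$ $\gamma$-converge to $\mu$. If $f_k\rightharpoonup f$ in $L^2$, then
$f_k\to f$ in $W^*$. Since $\|R_{\mu_k}\|_{W^*\to W}\le1$, it follows that
$(R_{\mu_k}-R_\mu)f_k\to0$ in $L^2$. Thus $D_2(\mu_k,\mu)\to0$. Interpolation with
$\|R_\nu\|_{\infty\to\infty}\le\|z_0\|_\infty$ gives convergence for $D_p$, and hence
for $\ds_p$. The singular values satisfy
$\sigma_{2n-1}(R_{\mu_k}-R_\mu)\le2\sigma_n(A^{-1})$, so dominated convergence handles
$D_\HS$. Conversely, convergence for any of the distances implies
$z_{\mu_k}\rightharpoonup z_\mu$ in $W$. This is equivalent to $\gamma$-convergence by
\cite[Lemma~3.12]{L} and, for $s=1$, \cite[Theorem~4.3]{DG}.
\end{proof}

\section{Quantitative compactness of capacitary measures}\label{sec:compact}
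We first cover a class of functions that contains a fixed multiple of each torsion
function. Then we expand $R_\mu$ into tensor products of localized functions from
such classes. Finally, we construct large separated families of measures.

\subsection{Torsion functions}
We use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann \cite{PT}, see
also \cite[Section~3.3]{LT}. Let $T$ map a Hilbert space with orthonormal basis
$(e_i)$ into a Banach space, and let $\xi_i$ be independent standard Gaussian
variables. The inequality states that the image of the unit ball is covered by $2^n$
balls of radius $Cn^{-1/2}\,\mathbb E\|\sum_i\xi_iTe_i\|$. If $Tf(x)=(f,k_x)$ and the
target is $L^q(\sigma)$ with $q<\infty$, Fubini's theorem bounds this radius by
\begin{equation}\label{eq:sud}
C_q\,n^{-1/2}\Big(\int\|k_x\|^q\dd\sigma(x)\Big)^{1/q}.
\end{equation}
Under composition of operators, both the numbers of balls and the radii multiply.

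In this subsection, $U\subset\R^d$ is a bounded Borel set of positive measure, and
$(S_t)$ is a strongly continuous symmetric sub-Markovian semigroup on $L^2(U)$ with
\[S_t(x,y)\le C_1\omega_t(x-y)\qquad\text{for }0<t\le1.\]
Constants depend only on $d$, $s$, $C_1$, the exponents and an upper bound for the
diameter of $U$. Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$ that
meet $U$, so that $\#\mathcal D_j\le CN_j$. For $\|g\|_1\le1$ and $n\in\N$, the
\emph{$(j,n)$-profile} of $g$ is the family of integers
$b_Q=\lfloor n\int_Q|g|\dd x\rfloor$, $Q\in\mathcal D_j$. Its sum is at most $n$.

\begin{lemma}\label{lm:profile}
Let $1<q<\infty$, $j\ge0$ and $n\ge1$. The functions $S_{t_j}g$, where $\|g\|_1\le1$
and $g$ has a prescribed $(j,n)$-profile, can be split into at most $2^{6n}$ sets of
$L^q$-diameter at most
\[C\min\{(N_j/n)^{1/q'},(N_j/n)^3\}.\]
\end{lemma}
\begin{proof}
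Write $t=t_j$, $N=N_j$ and $S=S_{t/7}$. The kernels of $S$ and $S_t$ are at most
$CN\omega(2^j(x-y))$, and $\int S(x,y)^2\dd y\le CN$. Let $\mathcal H=\{Q:b_Q\ge1\}$ if
$n<N$, and $\mathcal H=\mathcal D_j$ otherwise. In both cases $\#\mathcal H\le Cn$.
Split $g=g'+g''$, where $g'$ is the restriction of $g$ to the cubes in $\mathcal H$.
If $n\ge N$, then $g''=0$. Otherwise $\|S_tg''\|_\infty\le CN/n$ and
$\|S_tg''\|_1\le1$, so $\|S_tg''\|_q\le C(N/n)^{1/q'}$.

It remains to treat $g'$. The function
\[F(x)=1+\frac Nn\sum_{Q\in\mathcal H}(b_Q+1)\,\omega(2^j(x-x_Q)),\qquad x\in U,\]
depends only on the profile. It satisfies $\|F\|_1\le C$ and $|Sg'|+|S_tg'|\le CF$.
Hence $S_tg'=S^6(Fv)$, where $v=Sg'/F$ has norm at most $C$ in $L^2(F\dd x)$. We write
$v\mapsto S^6(Fv)$ as the composition of $v\mapsto S(Fv)$ from $L^2(F\dd x)$ to
$L^2(U)$, four copies of $S$ on $L^2(U)$, and $S\colon L^2(U)\to L^q(F\dd x)$. For each
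of the six maps, \eqref{eq:sud} is at most $C(N/n)^{1/2}$. So $2^{6n}$ balls of radius
$C(N/n)^3$ in $L^q(F\dd x)$ suffice. Since $F\ge1$, this settles the case $n\ge N$.

For $n<N$ we only use that the four middle maps are contractions. This gives $2^{2n}$
balls of radius $CN/n$ in $L^q(F\dd x)$. The difference $e$ of two functions $S_tg'$ in
the same ball also satisfies $|e|\le CF$. Therefore
\[
\int_U|e|^q\dd x\le\frac nN\int_{\{F\ge N/n\}}|e|^qF\dd x+C\int_{\{F<N/n\}}F^q\dd x
\le C(N/n)^{q-1}.\qedhere
\]
\end{proof}

We apply this to the convex and symmetric set
\[\Y=\{u\in L^\infty(U):\ \|u\|_\infty\le1,\ \|u-S_tu\|_1\le t\ \ \forall t>0\}.\]

\begin{proposition}\label{prop:Y}
For $1\le p<\infty$ and all $\eps>0$ we have $H(\eps,\Y,\|\cdot\|_p)\le Ch_p(\eps)$.
\end{proposition}
\begin{proof}
We may assume $\eps\le\frac12$. We may also assume $p>1$, because $h_p=h_1$ for $p$
close to $1$. Let $J$ be minimal with $\tau:=t_J\le\eps^p$, so that $J\asymp L(\eps)$.
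For $u\in\Y$ put
\[\bar u=\frac1\tau\int_0^\tau S_ru\dd r,\qquad g=\frac{u-S_\tau u}\tau .\]
Then $\|g\|_1\le1$ and $\frac{\mathrm d}{\mathrm dt}S_t\bar u=-S_tg$. The function
$u-S_\tau\bar u$ is bounded by $2$ and has $L^1$-norm at most $2\tau$, so its
$L^p$-norm is at most $2\eps$. Moreover,
\[S_\tau\bar u=\sum_{j=0}^JM_jS_{t_j}g_j,\]
where $g_0=\bar u/|U|$, $M_0=|U|\,\mathrm{Id}$, and $g_j=g$,
$M_j=\int_0^{t_{j-1}-t_j}S_r\dd r$ for $j\ge1$. We have $\|g_j\|_1\le1$, and $M_j$ has
norm at most $Ct_j$ on every $L^q$.

Given $q$ and integers $n_j$, we classify $u$ by recording, for each $j\le J$, the
$(j,n_j)$-profile of $g_j$ and the set from Lemma~\ref{lm:profile} that contains
$S_{t_j}g_j$. Up to an error of $L^p$-norm at most $4\eps$, two members of a class
differ by $\sum_je_j$ with
\begin{equation}\label{eq:ej}
\|e_j\|_1\le Ct_j,\qquad\|e_j\|_q\le Ct_j\min\{(N_j/n_j)^{1/q'},(N_j/n_j)^3\}.
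\end{equation}
It suffices to achieve $\|\sum_je_j\|_p\le C\eps$ with at most $e^{Ch_p(\eps)}$ classes.

\emph{Case $p(d-\alpha)<d$.} Choose $\eta\in(0,\frac13)$ with $(d+\eta)/p'<\alpha$. Let
$k\le J$ be minimal with $t_k\le\eps$. Take $q=p$ and
$n_j=\lceil N_k2^{-\eta|j-k|}\rceil$. Since $\alpha<3(d-\eta)$,
\[
\sum_j\|e_j\|_p\le Ct_k\Big(\sum_{j\le k}2^{(k-j)(\alpha-3(d-\eta))}
+\sum_{j>k}2^{(j-k)((d+\eta)/p'-\alpha)}\Big)\le C\eps .
\]
At level $j$ there are at most
$\binom{\#\mathcal D_j+n_j}{n_j}\le e^{Cn_j(1+|j-k|)}$ profiles. The logarithm of the
number of classes is thus at most $C(N_k+J^2)\le C\eps^{-\kappa}$.

\emph{Case $p(d-\alpha)\ge d$.} Take $q=2p$ and the same $n_j=n$ for all $j$. There are
at most $e^{Cn}$ profiles at the levels $0$ and $1$. For $j\ge1$, the profile at level
$j+1$ vanishes outside the children of the at most $n$ cubes with $b_Q\ge1$ at level
$j$. So it has at most $\binom{2^dn+n}n\le e^{Cn}$ possible values once the preceding
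profile is known. Altogether there are at most $e^{CnJ}$ classes.

The numbers $m_j=t_jN_j/n=2^{j(d-\alpha)}/n$ grow geometrically. For $a_j\ge0$ with sum
$a$ this implies
\begin{equation}\label{eq:pw}
a^p\le C\sum_j\big(a_jm_j^{p-1}+a_j^qm_j^{p-q}\big).
\end{equation}
Indeed, this is clear if the indices with $m_j\ge a$ contribute at least $a/2$ to the
sum. Otherwise H\"older's inequality gives
$a/2\le\sum_{m_j<a}a_j\le C(\sum_ja_j^qm_j^{p-q})^{1/q}a^{1-p/q}$.
By \eqref{eq:ej}, $\|e_j\|_q^q\le Ct_jm_j^{q-1}$. Integrating \eqref{eq:pw} with
$a_j=|e_j(x)|$ yields
\[
\Big\|\sum_je_j\Big\|_p^p\le C\sum_{j=0}^Jt_jm_j^{p-1}
=Cn^{1-p}\sum_{j=0}^J2^{j(p(d-\alpha)-d)}.
\]
If $p(d-\alpha)=d$, then $p'=\kappa$, and we take
$n=\lceil(J\eps^{-p})^{1/(p-1)}\rceil$. If $p(d-\alpha)>d$, we take
$n=\lceil2^{J(d-\alpha)}\rceil$. In both cases the right-hand side is at most $C\eps^p$
and $nJ\le Ch_p(\eps)$.
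\end{proof}

\subsection{Solution operators}
Let $2\le p<\infty$. Fix an integer $k_0>\kappa+1$ and put $m=8k_0-1$. The operators
$V_j=(1+t_jA_\mu)^{-1}$ commute and are contractions on $L^p$. Define
\begin{equation}\label{eq:Kj}
K_0^\mu=R_\mu V_0^m,\qquad
K_j^\mu=R_\mu(V_j^m-V_{j-1}^m)=(t_{j-1}-t_j)\sum_{i=1}^mV_j^iV_{j-1}^{m+1-i}\quad(j\ge1).
\end{equation}
The remainder $\mathcal R^\mu_J=R_\mu-\sum_{j=0}^JK_j^\mu$ equals
$t_J\sum_{i=1}^mV_J^i$. By \eqref{eq:THS} and
$V_J=\int_0^\infty e^{-t}T^\mu_{tt_J}\dd t$,
\begin{equation}\label{eq:rem}
\|\mathcal R_J^\mu\|_{p\to p}\le Ct_J,\qquad\text{and}\qquad
\|\mathcal R_J^\mu\|_\HS\le Ct_J^{1-\kappa/2}\ \text{ if }\kappa<2 .
\end{equation}

To study $K_j^\mu$ for fixed $j$, we dilate space by $2^j$. This preserves operator
norms on $L^p$ and Hilbert--Schmidt norms. In the rest of this subsection, $T_t$ and
$P_t$ denote the dilated versions of $T^\mu_{tt_j}$ and $P_{tt_j}$. Then
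$0\le T_t\le P_t$, and \eqref{eq:heat} holds on $2^jX$ with the same $C_0$. Both $V_j$
and $V_{j-1}$ take the form
\[\lambda\int_0^\infty e^{-\lambda t}T_t\dd t,\qquad\tfrac14\le\lambda\le1 .\]
We call such operators \emph{factors}. Since $\omega_t\le\max(t^{-\kappa},t)\,\omega$, a
product of $i\in\{k_0-1,k_0\}$ factors has a non-negative kernel bounded by
\begin{equation}\label{eq:prod}
\int_0^\infty t^{i-1}e^{-t/4}P_t(x,y)\dd t\le C_2\,\omega(x-y).
\end{equation}
This remains true if $T_t$ is replaced by $P_t$ in some factors. Let $\mathcal Q$ be the
set of unit lattice cubes meeting $2^j\Omega$, so $\#\mathcal Q\le CN_j$, and put
$\omega_{QQ'}=\omega(x_Q-x_{Q'})$. No constant below depends on $j$ or $\mu$.

\begin{lemma}\label{lm:local}
For each $Q\in\mathcal Q$ there is a convex symmetric set $Z_Q$ of functions on $Q$
bounded by $\frac12$, independent of $\mu$, with the following properties.
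\begin{enumerate}[label=(\roman*)]
\item $H(\delta,Z_Q,\|\cdot\|_p)\le Ch_p(\delta)$ for all $\delta>0$.
\item If $E$ is a product of $k_0$ factors and $f$ is supported in $Q'\in\mathcal Q$
with $\|f\|_2\le1$, then $1_QEf\in C\omega_{QQ'}Z_Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with a standard exit time estimate. Let $(Y_t)$ be the dilated process. It is
conservative, so \eqref{eq:heat} provides a constant $\rho$ with
$\mathbb P_x(|Y_t-x|\ge\rho)\le\frac14$ for all $x$ and $t\le1$. Let
$U=2^jX\cap B(x_Q,2\rho+\sqrt d)$, with exit time $\tau$. If the process starts at
$x\in Q$ and $\tau\le1$, then $|Y_1-x|\ge\rho$ or $|Y_1-Y_\tau|\ge\rho$. The strong
Markov property gives $\mathbb P_x(\tau\le1)\le\frac12$.

Let $S_t$ be $e^{-t}$ times the semigroup killed at time $\tau$, and let $\Y$ be the
corresponding class. Set $Z_Q=\{\frac121_Qu:u\in\Y\}$. Proposition~\ref{prop:Y} gives
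(i). The function $\varphi(x)=\int_0^\infty S_t1(x)\dd t=\mathbb E_x(1-e^{-\tau})$
satisfies
\[0\le\varphi\le1,\qquad0\le\varphi-S_t\varphi\le t,\qquad
\varphi\ge\tfrac14\ \text{ on }Q\cap U .\]

For (ii) we may assume $f\ge0$. Write
$u=Ef=\lambda\int_0^\infty e^{-\lambda t}T_tg\dd t$, where $g\ge0$ is the image of $f$
under the other $k_0-1$ factors. Put $v_1=\lambda\int_0^\infty e^{-\lambda t}P_tg\dd t$
and $v_2=v_1-u$. Then $0\le v_2\le v_1$, and $v_1\le C_3\omega_{QQ'}$ on $Q$ by
\eqref{eq:prod}. Furthermore,
\[
u-e^{-\lambda t}P_tu\le u-e^{-\lambda t}T_tu
=\lambda\int_0^te^{-\lambda r}T_rg\dd r\le v_1-e^{-\lambda t}P_tv_1 .
\]
As $\lambda\le1$, both $v=v_1$ and $v=v_2$ therefore satisfy $S_tv\le v$ on $U$. The
same is then true of
\[w=\min\{v/(4C_3\omega_{QQ'}),\,\varphi\}.\]
By symmetry of $S_t$,
\[
\|w-S_tw\|_1=\int_Uw(1-S_t1)\dd x\le\int_U\varphi(1-S_t1)\dd x
=\int_U(\varphi-S_t\varphi)\dd x\le|U|t .
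\]
So $w\in C\Y$. On $Q$ we have $v=4C_3\omega_{QQ'}w$, and (ii) follows from $u=v_1-v_2$.
\end{proof}

\begin{proposition}\label{prop:piece}
Let $\kappa<\beta\le p\kappa+1$. Let $h\colon(0,\infty)\to(0,\infty)$ satisfy $h\ge h_p$
on $(0,1]$ and $h(a\delta)\le a^{-\beta}h(\delta)$ for $a\ge1$, $\delta>0$. Then for all
$j\ge0$ and $\delta>0$, the set $\M$ splits into at most $e^{CN_jh(\delta)}$ classes on
each of which
\[
\|K_j^\mu-K_j^\nu\|_{p\to p}\le\Lambda t_j\delta,\qquad
\|K_j^\mu-K_j^\nu\|_\HS\le\Lambda t_j^{1-\kappa/2}\delta .
\]
Here $\Lambda\le C(\beta-\kappa)^{-C}$, and $C$ does not depend on $\beta$ or $h$.
\end{proposition}
\begin{proof}
By \eqref{eq:Kj}, $K_j^\mu/t_j$ is a constant times a sum of at most $m$ products of
$8k_0$ operators. It suffices to treat one product $K=E'B_1\cdots B_6E$, where each of
the eight groups consists of $k_0$ operators. If $j=0$, we put $R_\mu$ into $B_1$. By
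\eqref{eq:prod},
\[\|1_QB_i1_{Q'}\|_\HS\le C\omega_{QQ'}.\]
For $j=0$ and $i=1$ this holds because $R_\mu$ is uniformly bounded on $L^2$ and
$\omega_{QQ'}\ge c$.

\emph{Expansion of $K$.} Put $\vartheta=\beta/(1+\beta)$, and let $\theta$ be the
midpoint of $\kappa/(1+\kappa)=d/(d+\alpha)$ and $\vartheta$. Then
$\frac13<\theta<\vartheta<1$, and both $\theta(d+\alpha)-d$ and $\vartheta/\theta-1$
are at least $c(\beta-\kappa)$. In particular, the symmetric matrix
$G=(\omega_{QQ'}^\theta)$ has row sums at most $C/(\beta-\kappa)$.

We use two properties of singular values \cite{Mc}. The sum $\sum_i\sigma_i(B)^\theta$
is subadditive in $B$. For a product $B$ of six Hilbert--Schmidt operators,
$(\sum_i\sigma_i(B)^{1/3})^3$ is at most the product of their Hilbert--Schmidt norms.
Inserting $\sum_Q1_Q$ between the operators $B_i$, we obtain
\[\sum_i\sigma_i(1_QB_1\cdots B_61_{Q'})^\theta\le C(G^6)_{QQ'}.\]
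Take the singular value decomposition of each of these blocks, and apply
Lemma~\ref{lm:local} to $E'(f\otimes g)E=E'f\otimes Eg$. This gives
\[
1_QK1_{Q'}=\sum_{i\ge1}c_i\zeta_i,\qquad c_i\ge0,\qquad
\sum_ic_i^\theta\le C(G^8)_{QQ'},
\]
with $\zeta_i\in Z_{QQ'}:=\{u\otimes v:u\in Z_Q,\ v\in Z_{Q'}\}$. After arranging the
$c_i$ in decreasing order, we have $c_i\le C((G^8)_{QQ'}/i)^{1/\theta}$. We may replace
$c_i$ by this bound, since $Z_{QQ'}$ is stable under multiplication by numbers in
$[0,1]$. The $\vartheta$-th powers of these bounds, summed over $Q'$ and $i$, are at
most $C(\beta-\kappa)^{-C}$. Hence, for some $\Lambda_0\le C(\beta-\kappa)^{-C}$,
\[
K=\Lambda_0\sum_{Q,Q',i}a_{QQ'i}\,\zeta_{QQ'i},\qquad\zeta_{QQ'i}\in Z_{QQ'},\qquad
\sum_{Q',i}a_{QQ'i}^\vartheta\le1\quad\forall Q .
\]
The coefficients $a_{QQ'i}=a_{Q'Qi}>0$ do not depend on $\mu$.

\emph{Covering.} In $L^p(Q\times Q')$, the set $Z_{QQ'}$ has diameter less than $1$, and
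by Lemma~\ref{lm:local} its entropy is at most $Ch_p$. So its entropy is at most $Ch$ at
every accuracy. For each index, with $a=a_{QQ'i}\le1$, partition $Z_{QQ'}$ into sets of
diameter at most $\delta a^{\vartheta-1}$. The logarithm of their number is at most
\[Ch(\delta a^{\vartheta-1})\le Ch(\delta)a^{\beta(1-\vartheta)}=Ch(\delta)a^\vartheta ,\]
and only finitely many indices need more than one set. Classify $\mu$ by the sets that
contain the $\zeta_{QQ'i}$. This gives at most $e^{CN_jh(\delta)}$ classes.

Within a class, the $L^p(Q\times Q')$-norms of the blocks of a difference of two kernels
$K$ form a matrix with row and column sums at most $\Lambda_0\delta$. Since $p\ge2$ and
the cubes have volume one, these norms dominate both the $L^p$-operator norms and the
Hilbert--Schmidt norms of the blocks. By Schur's test, the difference has operator norm
at most $\Lambda_0\delta$. Its Hilbert--Schmidt norm is at most
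$C\Lambda_0\delta N_j^{1/2}$.
\end{proof}

\subsection{Separated families of measures}

\begin{lemma}\label{lm:lower}
Let $1\le p<\infty$ and let $n$ be the $d$-th power of a sufficiently large integer. In
each of the following cases, there is a family of measures with bounded densities that
has the stated size and mutual distances.
\begin{enumerate}[label=(\roman*)]
\item At least $e^{cn}$ measures with $\ds_p\ge cn^{-1/\kappa}$.
\item If $p(d-\alpha)>d$: at least $e^{cn\log n}$ measures with
$\ds_p\ge cn^{-\alpha/(p(d-\alpha))}$.
\item If $p(d-\alpha)=d$: at least $e^{cn\log n}$ measures with
$\ds_p\ge cn^{-1/\kappa}(\log n)^{1/p}$.
\item If $\kappa<2$: at least $e^{cn}$ measures with $D_\HS\ge cn^{1/2-1/\kappa}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide $Q_*$ into $n$ cubes of side $\ell\asymp n^{-1/d}$. Choose radii
$r\le\bar r\le\ell/100$ as follows. In (i) and (iv), $r=\bar r=\ell/100$. In (ii),
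$r=\bar r=n^{-1/(d-\alpha)}$. In (iii), $r=n^{-1/(d-\alpha)}$ and $\bar r=\sqrt{r\ell}$.

In each cube fix $M=\lfloor\ell/(4\bar r)\rfloor\ge25$ points, within $\ell/4$ of the
centre and at least $2\bar r$ apart. A word $y=(y_1,\dots,y_n)$ selects one point in each
cube. Following the Gilbert--Varshamov argument, take a maximal set of words any two of
which differ in at least $n/2$ places. It has at least
$M^n/(2^nM^{n/2})\ge M^{n/4}$ elements. This is the asserted size, because
$\log M\asymp\log n$ in (ii) and (iii).

\emph{The measures in (i)--(iii).} Put
$\eta_y=c_1n^{-1}r^{-d}\sum_i1_{B(y_i,r/2)}$. We claim that $A^{-1}\eta_y\le Cc_1$. In
(i) this follows from $\eta_y\le Cc_1$. In (ii) and (iii), Lemma~\ref{lm:heat} and the
$\ell/2$-separation of the $y_i$ give
\[
A^{-1}\eta_y(x)\le\frac{Cc_1}n\sum_i(r+|x-y_i|)^{\alpha-d}
\le Cc_1\Big(\frac{r^{\alpha-d}}n+1\Big)\le Cc_1 .
\]
Fix $c_1>0$ so small that $z_y=z_0-A^{-1}\eta_y\ge c_0/2$ on $Q_*$. Let $\mu_y$ have the
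bounded density $\eta_y/z_y$ on $Q_*$ and vanish elsewhere. Since $Az_y+\eta_y=1$, the
torsion function of $\mu_y$ is $z_y$.

\emph{Separation.} For two of our words $y\ne y'$, let $I=\{i:y_i\ne y_i'\}$,
$b=1+\lfloor\log_2(\bar r/r)\rfloor$ and
\[\phi=\sum_{i\in I}\sum_{k=0}^{b-1}\psi_{y_i,2^kr}.\]
Then $\phi=b$ on $B(y_i,r/2)$ for $i\in I$, and $\phi\eta_{y'}=0$. Hence
\begin{equation}\label{eq:dual}
cb\le\io(\eta_y-\eta_{y'})\phi\dd x=\io(z_{y'}-z_y)A\phi\dd x
\le\ds_p(\mu_y,\mu_{y'})\|A\phi\|_{p'}.
\end{equation}
By Lemma~\ref{lm:bump}, $|A\phi|\le C\sum_if(\cdot-y_i)$, where
\[
f(x)=\sum_{k=0}^{b-1}(2^kr)^{-\alpha}\omega\Big(\frac x{2^kr}\Big)
\le C\min\{(r+|x|)^{-\alpha},\ \bar r^d|x|^{-d-\alpha}\}.
\]
At most one $y_i$ is closer than $\ell/4$ to a given point. The others together
contribute at most $C\bar r^d\ell^{-d-\alpha}\le Cn^{1/p'}\bar r^{d/p'-\alpha}$. Thus
\[\|A\phi\|_{p'}\le Cn^{1/p'}\big(\|f\|_{L^{p'}(\R^d)}+\bar r^{d/p'-\alpha}\big).\]
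In (i) and (ii) we have $b=1$ and $\|f\|_{p'}=Cr^{d/p'-\alpha}$. Then \eqref{eq:dual}
gives $\ds_p\ge cn^{-1/p'}r^{\alpha-d/p'}$, which is the claim for both choices of $r$.
In (iii) we have $d/p'=\alpha$, $b\asymp\log n$ and $\|f\|_{p'}\le Cb^{1/p'}$. This gives
$\ds_p\ge cn^{-1/\kappa}b^{1/p}$.

\emph{Case (iv).} Put $v_y=r^{-\alpha}\sum_i1_{B(y_i,r/2)}$, $\mu=v_y\dd x$ and
$\nu=v_{y'}\dd x$. For $i\in I$ let $\psi_i=\psi_{y_i,r}$, $f_i=(A+v_y)\psi_i$ and
$g_i=(A+v_{y'})\psi_i$. Since $R_\mu f_i=R_\nu g_i=\psi_i$,
\[((R_\nu-R_\mu)f_i,g_i)_{L^2}=\io(v_y-v_{y'})\psi_i^2\dd x=cr^{d-\alpha}.\]
Both $|f_i|$ and $|g_i|$ are at most $Cr^{-\alpha}\omega((\cdot-y_i)/r)$. By Schur's
test, the maps $(a_i)\mapsto\sum a_if_i$ and $(a_i)\mapsto\sum a_ig_i$ from $\ell^2(I)$
to $L^2$ have norm at most $Cr^{d/2-\alpha}$. The matrix
$(((R_\nu-R_\mu)f_i,g_k)_{L^2})_{i,k\in I}$ therefore has Hilbert--Schmidt norm at most
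$Cr^{d-2\alpha}D_\HS(\mu,\nu)$. Its diagonal alone contributes at least
$c\sqrt n\,r^{d-\alpha}$. So $D_\HS(\mu,\nu)\ge c\sqrt n\,r^\alpha$.
\end{proof}

\subsection{The entropy of $\M$}

\begin{theorem}\label{tm:main}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and let $W$ be as in
Definition~\ref{def:W}. There are constants $c,C,\eps_0>0$, depending only on $\Omega$,
$W$ and $p$, such that the following holds for $0<\eps<\eps_0$.
\begin{enumerate}[label=(\roman*)]
\item If $1\le p<\infty$, then
\[c\,h_p(\eps)\le H(\eps,\M,\ds_p)\le C\,h_p(\eps).\]
\item If $2\le p<\infty$, then
\[
c\,h_p(\eps)\le H(\eps,\M,D_p)\le
\begin{cases}C\,h_p(\eps)&\text{if }p(d-2s)>d,\\
C\,h_p(\eps)L(\eps)^C&\text{if }p(d-2s)\le d.\end{cases}
\]
\item If $d<4s$, then
\[c\,\eps^{-\frac{2d}{4s-d}}\le H(\eps,\M,D_\HS)\le C\,\eps^{-\frac{2d}{4s-d}}.\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} In the relevant case of Lemma~\ref{lm:lower}, take the largest $n$
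for which the stated distance exceeds $\eps$. Consecutive $d$-th powers are comparable,
so this distance is comparable to $\eps$. The logarithm of the size of the family is
then at least $c\,h_p(\eps)$ in the first three cases of the lemma, and at least
$c\,\eps^{-2\kappa/(2-\kappa)}=c\,\eps^{-2d/(4s-d)}$ in the fourth. This proves the lower
bounds in (i) and (iii). The one in (ii) follows from $\ds_p\le|\Omega|^{1/p}D_p$.

\emph{Upper bound in (i).} Take $U=\Omega$ and $S_t=e^{-tA}$. By Lemmas~\ref{lm:heat}
and~\ref{lm:dom}, all torsion functions lie in $C\Y$. Apply Proposition~\ref{prop:Y}.

\emph{Upper bound in (ii).} Let $\beta$ and $h$ be as in Proposition~\ref{prop:piece},
and put $\chi=(1+\kappa/\beta)/2<1$. Choose $J$ with $t_J\le\eps$. Apply the proposition
with $\delta_j=\eps t_j^{-\chi}$ for $j\le J$, and intersect the resulting partitions. By
\eqref{eq:rem}, the classes have $D_p$-diameter at most
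$C\eps+\Lambda\eps\sum_jt_j^{1-\chi}$. The logarithm of their number is at most
$Ch(\eps)\sum_jt_j^{\chi\beta-\kappa}$. Summing the two geometric series, we get
\begin{equation}\label{eq:final}
H\big(C(\beta-\kappa)^{-C}\eps,\M,D_p\big)\le C(\beta-\kappa)^{-1}h(\eps).
\end{equation}
If $p(d-\alpha)>d$, choose $\beta=p(\kappa-1)>\kappa$ and $h=h_p$. Otherwise choose
$\beta=\kappa+1/L(\eps)$ and $h(\delta)=\delta^{-1/L(\eps)}h_p(\delta)$. Then
$h(\eps)\le e\,h_p(\eps)$, and \eqref{eq:final} bounds the entropy at accuracy
$CL(\eps)^C\eps$ by $CL(\eps)h_p(\eps)$. In both cases the claim follows by rescaling
$\eps$.

\emph{Upper bound in (iii).} Take $p=2$. As $\kappa<2$, we have
$h_2(\delta)=\delta^{-\kappa}$. Fix $\chi\in(1-\kappa/2,1)$ and
$\beta\in(\kappa,\kappa+1)$ with $\chi\beta<\kappa$, and let $h(\delta)=\delta^{-\beta}$.
Let $J$ be minimal with $t_J^{1-\kappa/2}\le\eps$. Apply Proposition~\ref{prop:piece}
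with $\delta_j=(t_J/t_j)^\chi$ for $j\le J$. By \eqref{eq:rem}, the classes of the common
refinement have $D_\HS$-diameter at most
\[C\eps+C\sum_{j\le J}t_j^{1-\kappa/2}(t_J/t_j)^\chi\le C\eps .\]
The logarithm of their number is at most
\[
C\sum_{j\le J}t_j^{-\kappa}(t_j/t_J)^{\chi\beta}\le Ct_J^{-\kappa}
\le C\eps^{-2\kappa/(2-\kappa)}.\qedhere
\]
\end{proof}

\begin{remark}
Let $d\ge2$ and let $W=H_0^1(\Omega)$ be as in case (b). The measures that encode
Dirichlet problems on open subsets of $\Omega$ are $\gamma$-dense in $\M$ \cite{DM}. By
Proposition~\ref{prop:metr}, the theorem therefore also holds for the family of all open
subsets of $\Omega$. For $\ds_2$, its entropy has order $\eps^{-d/2}$ if $d=2,3$, order
$\eps^{-2}|\log\eps|^2$ if $d=4$, and order $\eps^{2-d}|\log\eps|$ if $d\ge5$.
\end{remark}

\section{Capacitary measures in minimization problems}\label{sec:appl}
Theorem~\ref{tm:main} tells us how far minimization over $\M$ can be reduced to a finite
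list of measures that is fixed before the objective is known.

\begin{corollary}
Let $1\le p<\infty$. Let $n(\eps)$ be the least size of a set $\mathcal N\subset\M$ such
that
\[\min_{\nu\in\mathcal N}\Phi(z_\nu)\le\inf_{\mu\in\M}\Phi(z_\mu)+\eps\]
for every $1$-Lipschitz function $\Phi\colon L^p(\Omega)\to\R$. Then
$\log n(\eps)\asymp h_p(\eps)$ as $\eps\to0$.
\end{corollary}
\begin{proof}
Picking one measure from each set of a covering gives
$\log n(\eps)\le H(\eps,\M,\ds_p)$. Conversely, the tracking functionals
$\Phi=\|\cdot-z_\mu\|_p$ show that the closed $\eps$-balls around the points of
$\mathcal N$ cover $\M$. So $H(2\eps,\M,\ds_p)\le\log n(\eps)$. Now use
Theorem~\ref{tm:main}(i).
\end{proof}

\end{document}
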